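# On exactly calibrated deconvolution of distribution functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone, possibly randomized, estimator of a distribution function $F$ is called *calibrated* if its value at a new draw from $F$ is exactly uniform, whatever $F$ is. Without measurement errors, the randomized empirical distribution function is calibrated and consistent. We determine when these two properties can be combined under additive errors with a known density. For errors with a finite mean, this is possible if and only if their characteristic function has no multiple real zero. We also find the minimax Kolmogorov risk of calibrated estimators over Sobolev balls of order $\alpha>1/2$, when the characteristic function has no zeros and its derivative satisfies a standard bound. For ordinary smooth errors of order $\beta>1/2$ the risk is of order $(\ln n/n)^{1/(2\beta+1)}$, for every such $\alpha$. For supersmooth errors we obtain the exact constant. In the case of $\mathcal N(0,\sigma_\zeta^2)$ errors the risk is asymptotic to $\pi\sigma_\zeta/\sqrt{\ln n}$ times the supremum of the densities in the ball.

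## 1. Introduction

This paper asks whether the distribution-free property of the empirical distribution function survives measurement errors.

Let $X_0,X_1,\dots,X_n$ be independent with an unknown distribution function $F$. The observations are
$$Y_j=X_j+\zeta_j,\qquad j=1,\dots,n, \tag{1.1}$$
where the errors $\zeta_j$ have a known density $f_\zeta$ and are independent of each other and of the $X_j$. The variable $X_0$ is a future, error-free draw.

An *estimator* is a function $\widetilde F:\mathbb R\to[0,1]$ that is nondecreasing for every sample. It depends measurably on $Y_1,\dots,Y_n$ and on an independent randomization. We do not require its limits at $\pm\infty$ to be $1$ and $0$.

**Definition 1.1.** An estimator is *calibrated* if, for every distribution $F$ on $\mathbb R$,
$$\mathrm P_F\{\widetilde F(X_0)\le p\}=p\qquad\text{for all }p\in[0,1].$$

The sets $\{x:p_1<\widetilde F(x)\le p_2\}$ are then prediction intervals for $X_0$ with coverage exactly $p_2-p_1$, with no assumption on $F$. In the absence of errors, the estimator
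$$\widetilde F(x)=\frac{\#\{j\ge1:X_j<x\}+U\,(1+\#\{j\ge1:X_j=x\})}{n+1},\qquad U\sim\mathcal U(0,1), \tag{1.2}$$
is calibrated and consistent. This fact underlies the tolerance limits of Wilks [22] and conformal predictive distributions [21]; for the terminology see [10].

Under (1.1), calibration alone is still easy. Replace $X_j$ by $Y_j$ in (1.2), and replace $x$ by $x+\zeta_0$ with a simulated error $\zeta_0$. The result is calibrated, but it converges to a random shift of the distribution function of $Y_1$. The difficulty is to be calibrated and close to $F$ at the same time.

We measure accuracy by
$$\operatorname{Risk}[\widetilde F;F]=\big\{\mathrm E_F\|\widetilde F-F\|_\infty^2\big\}^{1/2},\qquad \mathcal R_n(\mathcal F)=\inf_{\widetilde F\ \text{calibrated}}\ \sup_{F\in\mathcal F}\operatorname{Risk}[\widetilde F;F].$$
The class $\mathcal F$ enters only through the risk. Calibration is always required for all distributions.

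Deconvolution of distribution functions was studied by Fan [9] and by Hall and Lahiri [11]. Dattner, Goldenshluger and Juditsky [4] showed that no tail or moment conditions on $F$ are needed. For errors of order $\beta>1/2$ and Sobolev smoothness $\alpha>1/2$ they obtained the pointwise minimax rate $n^{-(2\alpha+1)/(4\alpha+4\beta)}$. They also built affine estimators with finite-sample guarantees over a given convex class. Later work treats supersmooth errors [5], uniform limit theorems [19], quantiles [6] and distributions with jumps [14]. None of these estimators is known to be calibrated.

The closest results come from conformal prediction with noisy labels. Ignoring the noise gives conservative sets under suitable dispersion conditions [8]. For finitely many labels, [18] and [15] invert the noise matrix and add a safety margin, which yields coverage inequalities. For additive noise, [3] estimates the error-free threshold by numerical deconvolution, without a finite-sample guarantee. The method of [24] retains the latent values that are compatible with conformal evidence on the observed response. In the related empirical Bayes problem, the intervals of [23] have a coverage error of logarithmic order.

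Two questions therefore arise. For which error laws does a consistent calibrated estimator exist? When it exists, how accurate can it be?

Our first contribution concerns these questions. For errors with a finite mean, existence is equivalent to all real zeros of the characteristic function being simple. Thus Gaussian, Laplace and uniform errors admit a consistent calibrated estimator. For triangular errors no calibrated estimator is consistent at even one $F$, although the model is identifiable. For ordinary smooth errors with $\beta>1/2$ we find the optimal rate, and for supersmooth errors the optimal constant. The lower bounds hold at a single distribution, so they apply even to estimators designed for that distribution.

Our second contribution is the construction behind the upper bounds. It converts unbiased affine estimators of cumulative probabilities, which are neither monotone nor confined to $[0,1]$, into a monotone and exactly calibrated estimator. Its error is of the order of the usual Bernstein bound for their largest deviation.

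Section 2 states the results for model (1.1). Section 3 gives the construction, first in a discrete model. Section 4 contains the proofs.

## 2. Existence and accuracy of calibrated estimators

### 2.1. Notation

We write $\widehat g(\omega)=\int g(x)e^{i\omega x}\,dx$ and $\varphi=\widehat f_\zeta$. The density of $Y_1$ is $f_Y$, and the density of $F$, when it exists, is $f$. The Lévy distance between nondecreasing functions is denoted by $d$.

Let $\mathcal B(L)$ be the class of distributions with $\|f\|_\infty\le L$. Let $\mathcal F_\alpha(L)$ be the Sobolev class of [4], defined by
$$\frac1{2\pi}\int|\widehat f(\omega)|^2(1+\omega^2)^\alpha\,d\omega\le L^2 .$$

We use Bohman's density [2],
$$\kappa(x)=\frac{4\pi\cos^2(x/2)}{(\pi^2-x^2)^2}.$$
It is symmetric, its variance is $\pi^2$, and $\widehat\kappa$ vanishes outside $[-1,1]$. For $\lambda\ge1$, let $W$ have density $\kappa_\lambda(x)=\lambda\kappa(\lambda x)$ and distribution function $\Phi_\lambda$, and let $W$ be independent of everything else. The distribution function of $X_0+W$ is $F_\lambda$.

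### 2.2. Existence

**Theorem 2.1.** *Suppose that $\mathrm E|\zeta_1|<\infty$. The following statements are equivalent.*

(i) *There is no real $a$ with $\varphi(a)=\varphi'(a)=0$.*

(ii) *There are calibrated estimators $\widetilde F_n$ with $\sup_F\mathrm E_F\,d(\widetilde F_n,F)\to0$, where the supremum is over all distributions on $\mathbb R$.*

(iii) *There are calibrated estimators $\widetilde F_n$ and at least one $F$ such that $d(\widetilde F_n,F)\to0$ in $\mathrm P_F$-probability.*

The obstruction is explicit. If $a$ is a multiple zero, then the $p$-quantile $Q$ of any calibrated estimator satisfies
$$\mathrm E_F\big[e^{-iaQ};\,|Q|<\infty\big]=0 \tag{2.1}$$
for every $p\in(0,1)$, every $n$ and every $F$. Hence $Q$ cannot concentrate at a point.

Without calibration, densities can be estimated consistently as soon as $\varphi\ne0$ almost everywhere [7]. The multiplicity of the zeros then affects only the rates [1].

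### 2.3. Minimax risk

We begin with an upper bound for every error law without zeros. Put
$$w(\lambda)=1+\int_1^\lambda\frac{d\omega}{\omega^2|\varphi(\omega)|^2}.$$

**Theorem 2.2.** *Suppose that $\varphi$ has no real zeros. Let $L>0$, $n\ge8$ and $1\le\lambda\le n/\ln n$. There is a calibrated estimator such that, for all $F\in\mathcal B(L)$,*
$$\operatorname{Risk}[\widetilde F;F]\le\frac{\pi\|f\|_\infty}{\lambda}+\|F_\lambda-F\|_\infty+C\sqrt{\frac{w(\lambda)\ln n}{n}} .$$
*The constant $C$ depends only on $L$ and $f_\zeta$.*

For matching lower bounds we consider the two classical types of errors. In both cases we assume that $\varphi$ has no real zeros and is continuously differentiable for large $|\omega|$.

**(E1)** For some $\beta>0$, as $|\omega|\to\infty$,
$$|\varphi(\omega)|\asymp|\omega|^{-\beta},\qquad \varphi'(\omega)=O(|\omega|^{-\beta}).$$

**(E2)** For some $\gamma,r>0$, as $|\omega|\to\infty$,
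$$|\varphi(\omega)|=e^{-(\gamma+o(1))|\omega|^r},\qquad|\varphi'(\omega)|\le e^{-(\gamma+o(1))|\omega|^r}.$$

Laplace and Gamma errors satisfy (E1). Gaussian, Cauchy and logistic errors satisfy (E2). Under (E2) we set
$$\lambda_n=\Big(\frac{\ln n}{2\gamma}\Big)^{1/r}.$$

**Theorem 2.3.** *Fix $F\in\mathcal B(L)$ with $\inf_x(1+x^2)f(x)>0$, and let $\widetilde F_n$ be any calibrated estimators.*

(i) *Under* (E1) *there is $c>0$, depending only on $F$, $L$ and $f_\zeta$, such that*
$$\liminf_{n\to\infty}\mathrm P_F\Big\{\|\widetilde F_n-F\|_\infty>c\,(\ln n/n)^{1/(2\beta+1)}\Big\}\ge\frac12 .$$
*This remains true if, instead of calibration, we only require that $\widetilde F_n(X_0)$ have a density bounded by $2$ under every distribution.*

(ii) *Under* (E2)*, if $f$ is uniformly continuous, then*
$$\liminf_{n\to\infty}\lambda_n\operatorname{Risk}[\widetilde F_n;F]\ge\pi\|f\|_\infty .$$

Combining the two theorems gives the minimax risk.

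**Theorem 2.4.** *Let $\alpha>1/2$ and $L>0$.*

(i) *Under* (E1) *with $\beta>1/2$,*
$$\mathcal R_n(\mathcal B(L))\asymp\mathcal R_n(\mathcal F_\alpha(L))\asymp(\ln n/n)^{1/(2\beta+1)}.$$
*Over $\mathcal B(L)$, the minimax risk of all estimators, calibrated or not, has the same order.*

(ii) *Under* (E2),
$$\lim_{n\to\infty}\lambda_n\,\mathcal R_n(\mathcal F_\alpha(L))=\pi\sup_{F\in\mathcal F_\alpha(L)}\|f\|_\infty .$$
*Moreover, a single sequence of calibrated estimators satisfies $\limsup_n\lambda_n\operatorname{Risk}[\widetilde F_n;F]\le\pi\|f\|_\infty$ at every $F\in\mathcal B(L)$ with a uniformly continuous density.*

#### Remarks

(1) Under (E1) with $\beta>1/2$, calibration costs nothing in rate over bounded densities. It does prevent any gain from further smoothness. Without calibration, the risk over $\mathcal F_\alpha(L)$ is $O\big((\ln n/n)^{(2\alpha+1)/(4\alpha+4\beta)}\big)$, which is polynomially smaller. This uniform version of the rate of [4] follows from the proof of Lemma 4.3, with a flat-top kernel in place of $\kappa$.

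(2) Under (E1) with $\beta\le1/2$, take $\lambda=\sqrt n$ in Theorem 2.2. The risk over $\mathcal B(L)$ is then $O(\sqrt{\ln n/n})$ if $\beta<1/2$, and $O(\ln n/\sqrt n)$ if $\beta=1/2$. The parametric zone of [4] thus persists up to logarithms. We do not know whether these logarithms are necessary.

(3) Our estimators are randomized, as is (1.2). We do not settle whether randomization can be avoided. Nor do we determine the optimal rates when $\varphi$ has simple zeros.

(4) The results apply to regression when the calibration responses carry independent additive errors. Take $X$ to be the error-free residual of a predictor fitted on separate data. One obtains an exactly calibrated predictive distribution for the error-free response.

## 3. Calibration of affine estimators in a discrete model

After binning, the problem takes the following form.

**Problem C.** We observe independent, identically distributed vectors $\xi_i=(\xi_{i0},\dots,\xi_{im})$, $i=1,\dots,n$, with
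$$\xi_{i0}=0,\qquad\xi_{im}=1,\qquad|\xi_{ij}|\le A.$$
An independent label $J\in\{1,\dots,m\}$ satisfies
$$\theta_j:=\mathrm P\{J\le j\}=\mathrm E\,\xi_{1j},\qquad j=0,\dots,m.$$
Nothing else is known. The goal is to construct randomized statistics $P_1\le\dots\le P_m$, not depending on $J$, such that $P_J$ is uniform on $(0,1)$ and $P_j$ is close to $\theta_j$.

### 3.1. Estimator construction

Let $\psi$ be the convolution of $\kappa$ with the density $\frac12e^{-|x|}$, and let $\Psi$ be its distribution function. Then $\psi$ is symmetric, $\widehat\psi$ vanishes outside $[-1,1]$, and
$$\psi(x)\asymp(1+|x|)^{-4},\qquad|\psi'|\le\psi,\qquad\psi(x+y)\le e^{|y|}\psi(x). \tag{3.1}$$
Put $\sigma=n/m$, $\Psi_\sigma(u)=\Psi(u/\sigma)$ and $\psi_\sigma=\Psi_\sigma'$. Let $\nabla g(u)=g(u)-g(u-1)$.

Let $\xi_i(t)$, $t\in[0,1]$, be the piecewise linear function with $\xi_i(j/m)=\xi_{ij}$. Define
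$$G_i(u,t)=\Big[\prod_{l\ne i}\big(1-\xi_l(t)\nabla\big)\Big]\Psi_\sigma(u),\qquad H_i(u)=\int_0^1G_i(u,t)\,\xi_i'(t)\,dt,$$
$$\Lambda(u)=\frac1n\sum_{k=0}^{n-1}\Psi_\sigma(u-k).$$

To interpret $G_i$, suppose that the $\xi_l(t)$ were probabilities. Then $G_i(\cdot,t)$ would be the distribution function of a sum of Bernoulli variables, that is, of a rank, plus noise of scale $\sigma$. In general $G_i$ is the classical unbiased estimator [12] of the law of this smoothed rank. It need not be monotone in either argument, and for atypical samples it cannot be used for simulation. The same sign difficulty arises in Bernoulli factories [13].

We handle atypical samples by a soft switch. Given a parameter $V\ge1$, define
$$b_j(\xi_i)=\tfrac12-m(\xi_{ij}-\xi_{i,j-1}),\qquad b_{m+j}(\xi_i)=\xi_{ij}^2/V-2,\qquad j=1,\dots,m.$$
With $\ell=24\ln m$, set
$$Z_i=\sum_{k=1}^{2m}\exp\Big\{\frac\ell n\sum_{l\ne i}b_k(\xi_l)\Big\},\qquad v_i=\min(1,Z_i),$$
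and
$$\Gamma(u,t)=\frac1n\sum_{i=1}^n\big[(1-v_i)\,G_i(u,t)+v_i\,H_i(u)\big]. \tag{3.2}$$
The second term in (3.2) restores, in expectation, exactly what the switch removes from the first.

Finally, let $U$ and $U'$ be independent and uniform on $(0,1)$, and put
$$T_j=\frac{j-1+U}{m},\qquad S_j=\inf\{u:\Gamma(u,T_j)\ge U'\},\qquad P_j=\Lambda(S_j). \tag{3.3}$$

**Theorem 3.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that*
$$m\ge2,\qquad V\ge1,\qquad1\le A\le mV,\qquad Vm^2\ln m\le c_0n. \tag{3.4}$$

(i) *For every sample, $P_1\le\dots\le P_m$. For every distribution allowed in Problem C, $P_J$ is uniform on $(0,1)$.*

(ii) *If, in addition, $|\theta_j-j/m|\le1/(8m)$ and $\mathrm E\,\xi_{1j}^2\le V$ for all $j$, then*
$$\mathrm E\max_j|P_j-j/m|^2\le C_0\,m^{-2}.$$

### 3.2. Reduction of the deconvolution problem

Let $K$ be a bounded continuous real function with
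$$K*f_\zeta=\Phi_\lambda . \tag{3.5}$$
This is an integrated deconvolution kernel [20], and $\mathrm E_FK(t-Y_1)=F_\lambda(t)$ for all $F$ and $t$.

Let $N=\lfloor n/2\rfloor$. One half of the sample selects the bins:
$$\bar F(t)=\frac1N\sum_{i=N+1}^{2N}K(t-Y_i),\qquad t_j=\inf\{t:\bar F(t)\ge j/m\},\quad 1\le j<m.$$
The other half supplies the vectors
$$\xi_{ij}=K(t_j-Y_i),\qquad 1\le i\le N,\quad 1\le j<m.$$
Here $\xi_{ij}=0$ if $t_j=-\infty$, and $\xi_{ij}=1$ if $t_j=+\infty$.

Apply (3.3) to these $N$ vectors and define
$$\widetilde F(x)=P_{J(x)},\qquad J(x)=1+\#\{1\le j<m:\ t_j\le x+W\}. \tag{3.6}$$

**Proposition 3.1.** *Suppose that $\|K\|_\infty\le A$ and that* (3.4) *holds with $N$ in place of $n$. Then* (3.6) *is a calibrated estimator. If $\sup_t\mathrm E_FK^2(t-Y_1)\le V$, then, with an absolute constant $C$,*
$$\mathrm E_F\|\widetilde F-F_\lambda(\cdot+W)\|_\infty^2\le\frac C{m^2}+\mathrm P_F\Big\{\|\bar F-F_\lambda\|_\infty>\frac1{8m}\Big\}.$$

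## 4. Proofs

Throughout, $\chi$ is a fixed smooth even function with $0\le\chi\le1$. It equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

We use two standard results.

* *Wiener's lemma* [17]. If $g\in\mathbb L_1$ and $\widehat g$ has no zero on a compact interval, then $1/\widehat g$ agrees on that interval with the Fourier transform of an integrable function.
* *Rosenthal's inequality* [16]. For independent centered variables $\eta_i$ and $q\ge2$, with an absolute constant $C$,
$$\mathrm E\Big|\sum\eta_i\Big|^q\le C^q\Big[\Big(q\sum\mathrm E\eta_i^2\Big)^{q/2}+q^q\sum\mathrm E|\eta_i|^q\Big].$$

### 4.1. Proof of Theorem 3.1

All constants in this subsection are absolute.

#### 4.1.1. Positivity after smoothing

**Lemma 4.1.** *There is $\epsilon_0>0$ with the following property. Let $a_1,\dots,a_k$ be real numbers with $\sum_l(1+a_l^2)\le\epsilon_0\sigma^2$. Put $B=\prod_l(1-a_l\nabla)$ and $s=\sum_la_l$. Then for all $u$*
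$$\tfrac12\psi_\sigma(u-s)\le B\psi_\sigma(u)\le2\psi_\sigma(u-s),\qquad|B\psi_\sigma'(u)|\le2\sigma^{-1}\psi_\sigma(u-s).$$

*Proof.* The function $g(x)=\sigma\,(B\psi_\sigma)(s+\sigma x)$ has Fourier transform $\widehat\psi R$, where
$$R(\omega)=\prod_l\big(1+a_l(e^{i\omega/\sigma}-1)\big)e^{-ia_l\omega/\sigma}.$$
For complex $|\omega|\le3$ and small $\epsilon_0$ we have $(1+|a_l|)|\omega|/\sigma\le1$. The linear terms in each factor cancel, so the $l$th factor is $1+O((1+a_l^2)/\sigma^2)$. Hence $|R-1|\le C\epsilon_0$ on this disc.

By Cauchy's estimates, the first six derivatives of $R$ are $O(\epsilon_0)$ on $[-2,2]$. Thus $(R-1)\chi=\widehat e$ for a function $e$ with $|e(x)|\le C\epsilon_0(1+|x|)^{-6}$. Since $\chi=1$ on the support of $\widehat\psi$,
$$g=\psi+\psi*e,\qquad g'=\psi'+\psi'*e .$$
By (3.1), $\psi(x-y)\le C(1+|y|)^4\psi(x)$. Therefore $\psi*|e|\le C\epsilon_0\psi\le\psi/2$ for small $\epsilon_0$. Both assertions follow, since $|\psi'|\le\psi$. ∎

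#### 4.1.2. Monotonicity for every sample

We first record an identity. For a scalar $z$, integrate the derivative of $t\mapsto\prod_l(1+\xi_l(t)(z-1))$ over $[0,1]$ and divide by $z-1$. This gives
$$\sum_{i=1}^n\int_0^1\prod_{l\ne i}\big(1+\xi_l(t)(z-1)\big)\,\xi_i'(t)\,dt=1+z+\dots+z^{n-1}.$$
Substituting the shift $1-\nabla$ for $z$, we obtain, for every sample,
$$\frac1n\sum_{i=1}^nH_i=\Lambda . \tag{4.1}$$

Put $\mu(t)=\sum_l\xi_l(t)$ and $\bar v=n^{-1}\sum_iv_i$.

**Lemma 4.2.** *Assume* (3.4) *with $c_0$ small enough. For every sample, $\Gamma(u,t)$ is a continuous distribution function in $u$ and is nonincreasing in $t$. Moreover,*
$$\Gamma(u,t)\le\bar v+4\Psi_\sigma(u-\mu(t)),\qquad1-\Gamma(u,t)\le\bar v+4\Psi_\sigma(\mu(t)-u). \tag{4.2}$$

*Proof.* The functions $G_i(\cdot,t)$ and $H_i$ are continuous, with limits $0$ and $1$ at $-\infty$ and $+\infty$. If all $v_i=1$, then $\Gamma=\Lambda$ by (4.1), and the lemma is immediate. Assume from now on that some $v_i<1$.

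*Step 1: bounds on the sample.* Let $\eta=Vm^2/n$. Both $\eta$ and $\ell\eta$ are $O(c_0)$. Since $A\le mV$,
$$|b_k|\le3mA\le3\eta n,\qquad b_{m+j}^2(\xi_l)\le m^2\xi_{lj}^2+4. \tag{4.3}$$
As $Z_i<1$ for some $i$, every exponent in that $Z_i$ is negative. Hence $n^{-1}\sum_{l=1}^nb_k(\xi_l)\le3\eta\le1/4$ for all $k$. By linear interpolation and (4.3), for all $k$ and all $t$ outside the knots,
$$\mu'(t)\ge\frac n4,\quad\sum_l\xi_l(t)^2\le3nV,\quad\sum_l\xi_l'(t)^2\le12m^2nV,\quad\sum_lb_k^2(\xi_l)\le Cm^2nV. \tag{4.4}$$
In particular, $\sum_l(1+\xi_l(t)^2)\le4\eta\sigma^2$. So Lemma 4.1 applies to any subfamily of the $\xi_l(t)$, and $2+2\max_l|\xi_l(t)|\le\sigma\ln2$.

Write $\psi_*=\psi_\sigma(u-\mu(t))$. Let $B_i$ be the product of the operators $1-\xi_k(t)\nabla$ over $k\ne i$, and let $B_{il}$ be the product over $k\ne i,l$. Note that $\nabla g(u)=\int_0^1g'(u-y)\,dy$. Lemma 4.1 and (3.1) then give, for all $i\ne l$,
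$$\tfrac14\psi_*\le\partial_uG_i\le4\psi_*,\qquad B_i\nabla\Psi_\sigma(u)\ge\tfrac14\psi_*,\qquad|B_{il}\nabla^2\Psi_\sigma(u)|\le4\sigma^{-1}\psi_*. \tag{4.5}$$
In particular, each $G_i$ increases in $u$.

*Step 2: each $G_i$ decreases in $t$.* Since $B_{il}=B_i+\xi_l(t)B_{il}\nabla$,
$$-\partial_tG_i=\sum_{l\ne i}\xi_l'\,B_{il}\nabla\Psi_\sigma=(\mu'-\xi_i')\,B_i\nabla\Psi_\sigma+\sum_{l\ne i}\xi_l'\,\xi_l\,B_{il}\nabla^2\Psi_\sigma .$$
We have $|\xi_i'|\le2mA\le2\eta n\le n/8$. By (4.4) and the Cauchy–Schwarz inequality, $\sum_l|\xi_l'\xi_l|\le6mnV$. Therefore
$$-\partial_tG_i\ge n\big(\tfrac1{32}-24\eta\big)\psi_*\ge0 .$$

*Step 3: $\sum_iv_iH_i$ increases in $u$.* Let
$$Z=\sum_{k=1}^{2m}\exp\Big\{\frac\ell n\sum_{l=1}^nb_k(\xi_l)\Big\},\qquad v=\min(1,Z),$$
and let $\pi_k$ be the $k$th term of this sum divided by $Z$. The weights $\pi_k$ do not depend on $i$, and
$$Z_i/Z=\sum_k\pi_k\,e^{-\ell b_k(\xi_i)/n}.$$
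The ratio $v_i/v$ lies between $1$ and $Z_i/Z$, and $\ell|b_k|/n\le1$ by (4.3). Hence
$$|v_i/v-1|\le\frac{2\ell}n\sum_k\pi_k|b_k(\xi_i)|.$$
By the Cauchy–Schwarz inequality and (4.4),
$$\sum_i|v_i/v-1|\,|\xi_i'(t)|\le C\ell m^2V=C\ell\eta\,n\le n/32 .$$
Together with (4.5), this gives
$$\Big|\sum_i(v_i/v-1)H_i'(u)\Big|\le\frac n8\int_0^1\psi_*\,dt .$$
On the other hand, $\mu(0)=0$ and $\mu(1)=n$. So (4.1), (3.1) and (4.4) yield
$$\sum_iH_i'(u)=\sum_{k=0}^{n-1}\psi_\sigma(u-k)\ge\frac12\int_0^n\psi_\sigma(u-y)\,dy=\frac12\int_0^1\psi_*\,\mu'(t)\,dt\ge\frac n8\int_0^1\psi_*\,dt .$$
The last two displays show that $\sum_iv_iH_i'\ge0$.

The three steps prove both monotonicity statements. The function $n^{-1}\sum_iv_iH_i$ increases from $0$ to $\bar v$. Integrating the bound $\partial_uG_i\le4\psi_*$ now gives (4.2). ∎

#### 4.1.3. Calibration

By Lemma 4.2, $S_1\le\dots\le S_m$, and hence $P_1\le\dots\le P_m$.

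The variable $T_J$ is independent of the sample and of $U'$. Its density is $\mathrm E\,\xi_1'(t)$. Since $(1-v_i)G_i$ does not involve $\xi_i$,
$$\mathrm E\big[(1-v_i)G_i(u,T_J)\big]=\mathrm E\big[(1-v_i)H_i(u)\big].$$
By (3.2) and (4.1),
$$\mathrm P\{S_J\le u\}=\mathrm E\,\Gamma(u,T_J)=\mathrm E\,\frac1n\sum_iH_i(u)=\Lambda(u).$$
As $\Lambda$ is continuous, $P_J=\Lambda(S_J)$ is uniform. This proves (i).

#### 4.1.4. Accuracy

Under the assumptions of (ii), $\mathrm E\,b_k(\xi_1)\le-1/4$ and $\mathrm E\,b_k^2(\xi_1)\le Cm^2V$ for all $k$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain, for small $c_0$,
$$\mathrm E\,\bar v\le\mathrm EZ_1\le2m\exp\Big\{-\frac{n-1}n\,\ell\,\big(\tfrac14-C\ell\eta\big)\Big\}\le2me^{-\ell/8}=2m^{-2}.$$

Let $U_*=\min(U',1-U')$. The event $\{U_*<2\bar v\}$ has probability at most $8m^{-2}$. Outside this event, the equality $\Gamma(S_j,T_j)=U'$ and (4.2) imply
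$$\Psi\big(-|S_j-\mu(T_j)|/\sigma\big)\ge U_*/8 .$$
By (3.1), it follows that $|S_j-\mu(T_j)|\le C\sigma U_*^{-1/3}$ for all $j$.

Since $\psi$ has a finite first moment, $\Lambda(u)$ differs by at most $C/m$ from the projection of $u/n$ onto $[0,1]$. Hence, outside the same event,
$$\max_j|P_j-j/m|\le\frac{C\,U_*^{-1/3}}m+\max_j\Big|\frac1n\sum_i\xi_{ij}-\theta_j\Big| .$$
We have $\mathrm E\,U_*^{-2/3}<\infty$. By Bernstein's inequality and (3.4), the second moment of the last term is at most
$$C\Big[\frac{V\ln m}n+\Big(\frac{A\ln m}n\Big)^2\Big]\le\frac C{m^2}.$$
On the exceptional event the error is at most $1$. This proves (ii). ∎

### 4.2. Proofs of Proposition 3.1 and Theorem 2.2

*Proof of Proposition 3.1.* Condition on the half of the sample that defines $t_1\le\dots\le t_{m-1}$. The label $J(X_0)$ is independent of the vectors $\xi_i$, and
$$\mathrm P\{J(X_0)\le j\}=F_\lambda(t_j)=\mathrm E\,\xi_{1j}.$$
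This is an instance of Problem C for every $F$. Since $J(x)$ is nondecreasing, Theorem 3.1(i) gives monotonicity and calibration.

Suppose that $\|\bar F-F_\lambda\|_\infty\le1/(8m)$. Then the $t_j$ are finite, and $\bar F(t_j)=j/m$ by continuity. Thus $|F_\lambda(t_j)-j/m|\le1/(8m)$, and $|J(x)/m-F_\lambda(x+W)|\le2/m$ for all $x$. Now apply Theorem 3.1(ii). In the remaining case the error is at most $1$. ∎

The next lemma controls $\bar F$ on the whole line without tail conditions.

**Lemma 4.3.** *Under the assumptions of Theorem 2.2, put $w=w(\lambda)$ and $s=\sqrt{w\ln n/n}$. There are a bounded continuous solution $K$ of* (3.5) *and a constant $C_1\ge1$, depending only on $L$ and $f_\zeta$, such that for all $F\in\mathcal B(L)$*
$$\|K\|_\infty\le C_1w/s,\qquad\sup_t\mathrm E_FK^2(t-Y_1)\le C_1w,\qquad\mathrm P_F\{\|\bar F-F_\lambda\|_\infty>C_1s\}\le1/n .$$

*Proof.* By Wiener's lemma there is $g\in\mathbb L_1$ with $\widehat g=\chi/\varphi$. Let $K=K_0+K_1$, where
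$$K_0=g*\Phi_\lambda,\qquad\widehat K_1(\omega)=\frac{(1-\chi(\omega))\,\widehat\kappa(\omega/\lambda)}{-i\omega\,\varphi(\omega)} .$$
The function $\Phi_\lambda-K_0*f_\zeta$ is integrable, with Fourier transform $\widehat K_1\varphi$. Hence (3.5) holds. Moreover,
$$\|K_0\|_\infty\le\|g\|_1,\qquad\|K_1\|_2^2\le w,\qquad\|K_1\|_\infty\le\sqrt{\lambda w}\le w/s.$$
Put $\tau^2(t)=\mathrm E_FK_1^2(t-Y_1)$. Since $f_Y\le L$, we have $\tau^2(t)\le Lw$. Also $\int\tau^2(t)\,dt\le w$. The first two assertions follow.

Write $\bar F-F_\lambda=D_0+D_1$, where $D_0$ and $D_1$ are the centered empirical averages of $K_0$ and $K_1$. Let $q=\ln n\ge2$.

The process $D_0$ is the convolution of $g*\kappa_\lambda$ with the centered empirical distribution function of the $Y_i$. The Dvoretzky–Kiefer–Wolfowitz inequality therefore gives $\mathrm E\|D_0\|_\infty^q\le(Cs)^q$.

For $D_1$, integrate Rosenthal's inequality over $t$:
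$$\mathrm E\|D_1\|_q^q\le C^q\int\Big[\Big(\frac{q\tau^2(t)}n\Big)^{q/2}+\Big(\frac{q\|K_1\|_\infty}n\Big)^{q-2}\frac{q^2\tau^2(t)}n\Big]dt\le(Cs)^q .$$
Here we used $qw/n=s^2$ and $q\|K_1\|_\infty/n\le s$.

Since $\widehat D_1=\widehat D_1\,\chi(\cdot/\lambda)$, Hölder's inequality gives $\|D_1\|_\infty\le C\lambda^{1/q}\|D_1\|_q$, and $\lambda^{1/q}\le e$. Thus $\mathrm E\|\bar F-F_\lambda\|_\infty^q\le(Cs)^q$. Markov's inequality completes the proof. ∎

*Proof of Theorem 2.2.* For a small $c\in(0,1)$, take
$$m=\lfloor c/s\rfloor,\qquad A=C_1w/s,\qquad V=2C_1w/c .$$
If $m<2$, the calibrated estimator $\widetilde F\equiv U$ has risk at most $1\le2s/c$.

If $m\ge2$, then $A\le mV$. For $c$ small enough we also have $Vm^2\ln m\le2C_1cn\le c_0N$ and $C_1s\le1/(8m)$. Proposition 3.1 and Lemma 4.3 give
$$\mathrm E_F\|\widetilde F-F_\lambda(\cdot+W)\|_\infty^2\le Cs^2 .$$
Finally,
$$\|F_\lambda(\cdot+W)-F\|_\infty\le\|F_\lambda-F\|_\infty+\|f\|_\infty|W|,$$
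and $\mathrm EW^2=\pi^2/\lambda^2$. Minkowski's inequality gives the result. ∎

### 4.3. A constraint on calibrated quantiles

Let $\widetilde F$ be calibrated. Fix $p\in(0,1)$ and put
$$Q=\sup\{x:\widetilde F(x)\le p\}\in[-\infty,\infty].$$
Differentiating the calibration identity, as in the Cramér–Rao argument, shows that the law of $Q$ inherits the smoothness of the errors.

**Lemma 4.4.** *For every $F$ there is a function $h$ with $|h|\le n$ and $\mathrm E_Fh^2(Y_1)\le n$ such that, for every Schwartz function $G$, with $G(\pm\infty)=0$,*
$$\mathrm E_F\,G(Q)=-\int h(y)\,(G'*f_\zeta)(y)\,dy .$$

*Proof.* Let $I=\mathbf 1\{\widetilde F(X_0)\le p\}$. Define $h_i(y)=\mathrm E_F[I\mid Y_i=y]-p$ for all $y$ by integrating out the other variables, and put $h=\sum_ih_i$. Clearly $|h|\le n$. By Bessel's inequality,
$$\sum_i\mathrm E_Fh_i^2(Y_i)\le\operatorname{var}_F(I)\le1,$$
and therefore $\mathrm E_Fh^2(Y_1)\le n$.

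Under the distribution $(1-\epsilon)F+\epsilon\delta_x$, the expectation of $I$ is a polynomial in $\epsilon$. By calibration it is identically $p$. Its derivative at $\epsilon=0$ therefore vanishes, which means
$$\mathrm P_F\{\widetilde F(x)\le p\}-p+\mathrm E\,h(x+\zeta_1)=0 .$$
The first term equals $\mathrm P_F\{Q>x\}$ for all but countably many $x$. Multiply by $G'(x)$ and integrate. ∎

### 4.4. Proof of Theorem 2.1

The implication (ii)⇒(iii) is obvious.

**(i)⇒(ii).** Fix $\lambda\ge1$. The zeros of $\varphi$ are simple, so only finitely many of them, $a_1,\dots,a_k$, lie in $[-\lambda,\lambda]$. Let $E_a(x)=e^{-iax}\mathbf 1\{x\ge0\}$, and put
$$\rho_0=f_\zeta,\qquad\rho_l=E_{a_l}*f_\zeta,\quad l=1,\dots,k.$$
For $l\ge1$, the equality $\varphi(a_l)=0$ gives
$$|\rho_l(x)|\le\min\big(\mathrm P\{\zeta_1\le x\},\,\mathrm P\{\zeta_1>x\}\big),$$
so $\rho_l\in\mathbb L_1$. From $\rho_l'+ia_l\rho_l=f_\zeta$ we obtain
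$$\widehat\rho_l(\omega)=\frac{i\varphi(\omega)}{\omega-a_l},\qquad\widehat\rho_l(a_l)=i\varphi'(a_l)\ne0 .$$
Thus $\sum_{l=0}^k|\widehat\rho_l|^2>0$ on $[-\lambda,\lambda]$. Applying Wiener's lemma to this sum, we find $g_0,\dots,g_k\in\mathbb L_1$ with $\sum_l\widehat g_l\,\widehat\rho_l=1$ on $[-\lambda,\lambda]$.

The function $\Delta=\Phi_\lambda-\Phi_\lambda*f_\zeta$ is integrable because $\mathrm E|\zeta_1|<\infty$, and $\widehat\Delta$ vanishes outside $[-\lambda,\lambda]$. Define
$$K=\operatorname{Re}\Big[\Phi_\lambda+\Delta*g_0+\sum_{l=1}^k\Delta*g_l*E_{a_l}\Big].$$
Then $K*f_\zeta=\Phi_\lambda*f_\zeta+\Delta=\Phi_\lambda$, which is (3.5).

With $a_0=0$, this kernel has the form $K=\operatorname{Re}\sum_{l=0}^k\widetilde g_l*E_{a_l}$ with $\widetilde g_l\in\mathbb L_1$. Hence it is bounded and continuous. By symmetrization and Doob's inequality, for every $a$ and every $F$,
$$\mathrm E_F\sup_t\Big|\frac1N\sum_{i=1}^N\big[E_a(t-Y_i)-\mathrm E_FE_a(t-Y_i)\big]\Big|\le\frac4{\sqrt N}.$$
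Consequently $\sup_F\mathrm E_F\|\bar F-F_\lambda\|_\infty\to0$.

Fix $m\ge2$, and take $A=\max(1,\|K\|_\infty)$ and $V=A^2$. Proposition 3.1 applies for all large $n$ and all $F$. We have $d(F_\lambda(\cdot+W),F_\lambda)\le|W|$, and Markov's inequality gives $d(F_\lambda,F)\le(\mathrm E|W|)^{1/2}$. Therefore
$$\limsup_{n\to\infty}\ \sup_F\mathrm E_F\,d(\widetilde F,F)\le\frac Cm+\frac\pi\lambda+\sqrt{\frac\pi\lambda}.$$
Letting $m$ and $\lambda$ grow slowly enough with $n$ proves (ii).

**(iii)⇒(i).** Suppose that $\varphi(a)=\varphi'(a)=0$, that is,
$$\mathrm E\,e^{ia\zeta_1}=\mathrm E\,\zeta_1e^{ia\zeta_1}=0.$$
For a Schwartz function $g$ and $R\ge1$, put $g_R(x)=e^{-iax}g(x/R)$. Then
$$(g_R*f_\zeta)(y)=e^{-iay}\,\mathrm E\,e^{ia\zeta_1}\Big[g\Big(\frac{y-\zeta_1}R\Big)-g\Big(\frac yR\Big)+\frac{\zeta_1}R\,g'\Big(\frac yR\Big)\Big].$$
By Taylor's formula and dominated convergence,
$$\|g_R*f_\zeta\|_1\le C\,\mathrm E\min(|\zeta_1|,\zeta_1^2/R)\to0\qquad(R\to\infty).$$
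Since $(g_R)'=-ia\,g_R+R^{-1}(g')_R$, we also have $\|(g_R)'*f_\zeta\|_1\to0$. Take $g(0)=1$, apply Lemma 4.4 with $G=g_R$, and let $R\to\infty$ with $n$ fixed. This proves (2.1).

Now suppose that $d(\widetilde F_n,F)\to0$ in probability. Choose $p\in(0,1)$ for which $F$ has a unique $p$-quantile $x_0$; all but countably many $p$ qualify. Then $Q\to x_0$ in probability. The left side of (2.1) thus tends to $e^{-iax_0}\ne0$, a contradiction. ∎

### 4.5. Proof of Theorem 2.3

The assumption on $f$ implies $f_Y(y)\ge c'/(1+y^2)$ for some $c'>0$. Let $u$ be a Schwartz function whose Fourier transform vanishes on $(-T,T)$, with $T$ large. Plancherel's identity, applied to $\widehat u\varphi$ and to its derivative, gives
$$\int\frac{|u*f_\zeta|^2}{f_Y}\le C\sup_{|\omega|\ge T}\big(|\varphi(\omega)|+|\varphi'(\omega)|\big)^2\int(1+x^2)|u(x)|^2\,dx . \tag{4.6}$$
This is the usual device in lower bounds for deconvolution [9].

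#### 4.5.1. Ordinary smooth errors

We place extra mass in one of many short intervals, in such a way that the sample cannot detect it.

Let $b\ge0$ be smooth, supported in $(0,1)$, with $\int b=4(L+2)+1$. For $R\ge1$ define $g$ by
$$\widehat g(\omega)=\widehat b(\omega)\big(1-\chi(R\omega)\big).$$
Then $\int g=0$ and $|g(x)-b(x)|\le CR^{-1}(1+x^2/R^2)^{-1}$. Put
$$\delta=c\,(\ln n/n)^{1/(2\beta+1)},\qquad M=\lfloor1/\delta\rfloor,\qquad u_k(x)=g(x/\delta-k),\quad0\le k<M .$$
We can fix $R$ so large that $\int_0^1g\ge4(L+2)$, and that $u_k\ge-f$ for all $k$ whenever $R\delta\le1$. For large $n$, the function $f+u_k$ is then the density of a distribution $F_k$.

Consider the Gram matrix
$$\rho_{kl}=\int\frac{(u_k*f_\zeta)(u_l*f_\zeta)}{f_Y}.$$
Since $\sum_k|u_k|\le C$, the Cauchy–Schwarz inequality gives, for all real $z_k$,
$$\int(1+x^2)\Big(\sum_kz_ku_k(x)\Big)^2dx\le C\delta\sum_kz_k^2.$$
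By (4.6) with $T=1/(R\delta)$, the operator norm of $(\rho_{kl})$ is at most $C\delta^{2\beta+1}=\tau/n$, where $\tau=Cc^{2\beta+1}\ln n$. In particular,
$$n|\rho_{kl}|\le\tau,\qquad n\sum_l|\rho_{kl}|\le\tau\sqrt M.$$

Let $\overline{\mathrm P}=M^{-1}\sum_k\mathrm P_{F_k}$ be the mixture of the laws of the observed sample. Its chi-square divergence from $\mathrm P_F$ is
$$\frac1{M^2}\sum_{k,l}\big[(1+\rho_{kl})^n-1\big]\le\frac{e^\tau}{M^2}\sum_{k,l}n|\rho_{kl}|\le\frac{\tau e^\tau}{\sqrt M}. \tag{4.7}$$
This tends to zero if $c$ is small enough.

Let $\mathcal A=\{\|\widetilde F_n-F\|_\infty\le\delta\}$ and $I_k=[k\delta,(k+1)\delta]$. If $\mathcal A$ occurs and $X_0\in I_k$, then $\widetilde F_n(X_0)$ lies in a fixed interval of length at most $(L+2)\delta$. The event $\mathcal A$ is independent of $X_0$, and $F_k$ gives $I_k$ mass at least $4(L+2)\delta$. Under $F_k$ the density of $\widetilde F_n(X_0)$ is at most $2$, so
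$$\mathrm P_{F_k}(\mathcal A)\cdot4(L+2)\delta\le2(L+2)\delta .$$
Hence $\overline{\mathrm P}(\mathcal A)\le1/2$. By (4.7), $\mathrm P_F(\mathcal A)\le1/2+o(1)$. This proves (i).

#### 4.5.2. Supersmooth errors

A uniformly continuous density attains its maximum, say at $x_0$. Take $p=F(x_0)$, and let $Q_n$ be the $p$-quantile of $\widetilde F_n$. By monotonicity of $\widetilde F_n$ and continuity of $F$,
$$\|\widetilde F_n-F\|_\infty\ge|F(Q_n)-p| .$$

It suffices to consider a subsequence along which $\lambda_n\operatorname{Risk}[\widetilde F_n;F]$ has a finite limit. Along it, $\lambda_n(Q_n-x_0)$ is bounded in probability. Passing to a further subsequence, we may assume that it converges in law to a real random variable $Z$. Fatou's lemma gives
$$\lim\lambda_n^2\operatorname{Risk}[\widetilde F_n;F]^2\ge\|f\|_\infty^2\,\mathrm EZ^2 . \tag{4.8}$$

Let $\widehat G$ be smooth with compact support in $\{|\omega|\ge1+\epsilon\}$, where $\epsilon>0$. Apply Lemma 4.4 to $x\mapsto G(\lambda_n(x-x_0))$. The Cauchy–Schwarz inequality, (4.6) and (E2) give
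$$\big|\mathrm E_F\,G(\lambda_n(Q_n-x_0))\big|^2\le Cn\lambda_n\,n^{-(1+\epsilon)^r+o(1)}\to0 .$$
Thus $\mathrm E\,G(Z)=0$ for all such $G$. The characteristic function of $Z$ therefore vanishes for $|\omega|\ge1$.

It follows that $\mathrm EZ^2\ge\pi^2$. This is Bohman's extremal inequality [2], and we include a short proof. By (4.8), $\mathrm EZ^2<\infty$. The finite measures $\mathrm P_Z(dx)$ and $(x^2-\pi^2)\mathrm P_Z(dx)$ have Fourier transforms that vanish at all nonzero integers. Modulo $2\pi$, both are therefore multiples of the uniform distribution.

For $\epsilon<\pi$, let $S$ be the $\epsilon$-neighborhood of $\pi+2\pi\mathbb Z$. On $S$ we have $x^2-\pi^2\ge-2\pi\epsilon$. Hence
$$(\mathrm EZ^2-\pi^2)\,\frac\epsilon\pi=\mathrm E\big[Z^2-\pi^2;\,Z\in S\big]\ge-2\pi\epsilon\cdot\frac\epsilon\pi .$$
Divide by $\epsilon$ and let $\epsilon\to0$. Together with (4.8), this proves (ii). ∎

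### 4.6. Proof of Theorem 2.4

For $\alpha>1/2$, the densities in $\mathcal F_\alpha(L)$ are uniformly bounded and uniformly equicontinuous. The classes $\mathcal B(L)$ and $\mathcal F_\alpha(L)$ are convex, and both contain all Cauchy laws with a large enough scale.

(i) We have $w(\lambda)\le C\lambda^{2\beta-1}$ and $\|F_\lambda-F\|_\infty\le\pi\|f\|_\infty/\lambda$. Theorem 2.2 with $\lambda=(n/\ln n)^{1/(2\beta+1)}$ gives the upper bounds. Theorem 2.3(i), applied at a Cauchy law, gives the lower bounds.

For unrestricted estimators, take a Cauchy law $F$ with $\|f\|_\infty\le L/2$. Multiply the functions $u_k$ of Section 4.5.1 by a small constant, so that all $F_k$ belong to $\mathcal B(L)$. Then $\|F_k-F\|_\infty\ge c'\delta$ for some $c'>0$, and the divergence (4.7) still tends to zero. Any estimator therefore has error at least $c'\delta/2$, with probability at least $1/2-o(1)$, under $F$ or under some $F_k$.

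(ii) For fixed $\epsilon\in(0,1)$, take $\lambda=(1-\epsilon)\lambda_n$. By (E2), $w(\lambda)\le n^{(1-\epsilon)^r+o(1)}$. So the last term in Theorem 2.2 is $o(1/\lambda_n)$.

Let $\Omega_f$ be the modulus of continuity of $f$. Since $\mathrm EW=0$, dominated convergence gives
$$\|F_\lambda-F\|_\infty\le\mathrm E\big[|W|\,\Omega_f(|W|)\big]=o(1/\lambda).$$
This holds for each uniformly continuous density, and uniformly over $\mathcal F_\alpha(L)$. Letting $\epsilon\to0$ slowly enough with $n$ proves both upper bounds.

For the lower bound, mix any $F\in\mathcal F_\alpha(L)$ with a Cauchy law from the same class, giving the latter weight $\epsilon$. The mixture belongs to the class and satisfies the conditions of Theorem 2.3(ii). Its density has maximum at least $(1-\epsilon)\|f\|_\infty$. Let $\epsilon\to0$ and take the supremum over $F$. ∎
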